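\documentclass[twocolumn]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A Short Convergence Proof for\\ Stochastic Low-Rank Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof that the Stochastic Coordinate Newton
Descent of Machart et al.\ converges almost surely from every starting
point. It rests on one rank-one identity, which shows that a) repeating
a coordinate amounts to an exact line search and b) close to the optimal
value, no step increases the objective. The original theorem claims
descent at every step and convergence for every order of the
coordinates. We show that both claims are false as printed. They hold for
every order that visits each coordinate infinitely often, provided that
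the start is near-optimal or the downward steps are capped.
\end{abstract}

\section{Introduction}

The aim of this note is a simple and complete proof that the kernel
learning method of \citet{machart} converges. The method minimizes a
convex function $F$ of nonnegative weights by taking projected Newton
steps in random coordinates. Theorem~1 of that paper asserts, for
\emph{any} sequence of coordinates, that (a) $F$ never increases, (b) $F$
tends to its minimum, and (c) a minimizer with positive definite Hessian
is unique and is the limit of the iterates.

That statement cannot be proved literally, because it is false. A
sequence that omits a coordinate can defeat (b). More seriously, a Newton
step can increase $F$, and the method can fail to converge along a
periodic order that uses every coordinate. We therefore prove a corrected
statement. For the unmodified algorithm, with no added assumption on the
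data or the starting point, (b) and (c) hold with probability one, and
(a) holds as soon as $F$ is within an explicit $\delta>0$ of its minimum.

The only earlier argument we know of is the sketch of \citet{machart}. It
treats the second-order Taylor polynomial as an upper bound on $F$, which
the sign of the third derivative justifies only when the weight
increases. The general analyses of \citet{nesterov} and \citet{tsengyun}
secure descent through Lipschitz step sizes or a line search, so they do
not cover this method. We compare the Newton step with the exact step
instead. This needs no Taylor remainder, no Lipschitz estimate and no
bound in expectation. Beyond calculus and compactness, we use only the
Sherman--Morrison formula and Dini's theorem.

Several ideas are borrowed. Isolating one weight by a rank-one formula is
the device of \citet{tipping}. The monotone convergence of scalar Newton
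iterations and the descent of exact Gauss--Seidel sweeps are classical
\citep{ortega}. Replacing a random sequence by one that contains every
finite word comes from the theory of iterated function systems
\citep{barnsley}. In particular, \citet{lesniak} exploits long
repetitions of one good word, as we do. The pattern of reaching a good
region and then staying in it also appears in \citet{huynh}, for a Newton
method with added noise.

Section~\ref{sec:model} recalls the optimization problem.
Section~\ref{sec:solving} proves convergence, first for random orders and
then for arbitrary ones. Section~\ref{sec:analysis} gives the
counterexamples that make the corrections necessary.

\section{Model}
\label{sec:model}

{\bf Notation } The target vector is $y\in\mathbb{R}^n$ and the
hyperparameters are $\lambda,\nu>0$. The weights $\mu\geq0$ are indexed
by $\mathcal{S}=\{1,\dots,M\}$. We write $e_m$ for the $m$th basis vector
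and $\partial_m$ for $\partial/\partial\mu_m$.

\subsection{Rank-One Kernels}

Given nonzero vectors $c_1,\dots,c_M\in\mathbb{R}^n$, set
\[
\tilde K(\mu):=\sum_m\mu_mc_mc_m^\top,\qquad
R:=(\lambda I+\tilde K(\mu))^{-1}.
\]
In the regression problem, $c_m$ is the $m$th column of a Gram matrix $K$
divided by $\sqrt{K_{mm}}$. The proofs do not use this.

\subsection{The Convex Objective}

The function to be minimized over $\mu\geq0$ is
\[
F(\mu):=\lambda\,y^\top Ry+\nu\sum_m\mu_m .
\]
Since $F(\mu)\geq\nu\|\mu\|_1$, its sublevel sets are compact and its
minimum $F^*$ is attained. It is convex, because differentiating $R$
twice gives
\begin{equation}
\label{eq:hess}
\begin{gathered}
v^\top\nabla^2F(\mu)\,v=2\lambda\,w^\top Rw\geq0,\\
\text{where}\quad w:=\sum_mv_m(c_m^\top Ry)\,c_m .
\end{gathered}
\end{equation}
Consequently, \emph{a point that is optimal in each coordinate of a set
$J$ separately is optimal in these coordinates jointly}. Indeed,
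$\partial_mF(\mu)(v_m-\mu_m)\geq0$ for all $m\in J$ and $v_m\geq0$, and
it suffices to sum over $J$.

\section{Solving the Problem}
\label{sec:solving}

\subsection{Stochastic Coordinate Newton Descent}

Fix $\mu\geq0$ and a coordinate $m$. For feasible steps $s\geq-\mu_m$,
let $\Delta(s):=F(\mu+se_m)-F(\mu)$. The \emph{Newton step} $t$ is the
feasible minimizer of $\Delta'(0)s+\frac12\Delta''(0)s^2$. The
\emph{exact step} $u$ is the feasible minimizer of $\Delta$. Put
\[
T_m(\mu):=\mu+te_m,\qquad E_m(\mu):=\mu+ue_m .
\]
Algorithm~1 of \citet{machart}, run without its stopping test, is the
iteration
\[
\mu^{k+1}=T_{m_k}(\mu^k),
\]
with the $m_k$ independent and uniform in $\mathcal{S}$.\footnote{This is
the algorithm to which their theorem refers. The second derivative
displayed in their Algorithm~2 lacks a factor $2$.}

Both steps can be read off from the two numbers
\[
b:=c_m^\top Rc_m>0,\qquad r:=\sqrt{\lambda/\nu}\;|c_m^\top Ry| .
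\]

\begin{proposition}
\label{prop:steps}
For feasible $s$, we have $1+bs>0$ and
\begin{equation}
\label{eq:line}
\Delta(s)=\nu s\Big(1-\frac{r^2}{1+bs}\Big).
\end{equation}
With the convention $0^{-2}=+\infty$,
\begin{equation}
\label{eq:steps}
\begin{aligned}
t&=\max\{-\mu_m,\ (1-r^{-2})/(2b)\},\\
u&=\max\{-\mu_m,\ (r-1)/b\}.
\end{aligned}
\end{equation}
The two steps are continuous in $\mu$, have the same sign (negative, zero
or positive), and satisfy $t\leq u$.
\end{proposition}

\begin{proof}
The first sentence follows from the Sherman--Morrison formula (Appendix).
Thus $\Delta'(s)=\nu(1-r^2/(1+bs)^2)$ has the sign of $1+bs-r$, which
gives $u$ and its uniqueness. The values $\Delta'(0)=\nu(1-r^2)$ and
$\Delta''(0)=2\nu r^2b$ give $t$. Signs and continuity are visible
in~\eqref{eq:steps}; near a point where $r=0$, we simply have $t=-\mu_m$.
Finally, $t\leq u$ follows from the arithmetic--geometric mean inequality
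$r+r+r^{-2}\geq3$.
\end{proof}

It follows that repeated Newton steps perform an exact line search.

\begin{proposition}
\label{prop:repeat}
Let $X=[0,B]^M$ with $B\geq\|y\|^2/\nu$. Then $T_m$ and $E_m$ map $X$
into itself, and $T_m^j\to E_m$ uniformly on $X$ as $j\to\infty$.
\end{proposition}

\begin{proof}
Freeze the other weights and let $z$ be the optimal value of $\mu_m$.
Comparing $\mu_m=z$ with $\mu_m=0$ gives $\nu z\leq\|y\|^2$, because
$0\leq\lambda y^\top Ry\leq\|y\|^2$. As $t\leq u$, one Newton step lands
in $[0,z]\subset[0,B]$.

From then on $0\leq t\leq u$, so the weight is nondecreasing and
converges. At its limit $t=0$, hence $u=0$, so the limit is $z$.
Uniformity is Dini's theorem: on a compact set, a monotone sequence of
continuous functions with a continuous limit converges uniformly.
\end{proof}

A step can fail to lower $F$ only far from the optimal value. Define
\[
\delta:=\frac{\lambda\nu}{12\max_m\|c_m\|^2}.
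\]

\begin{proposition}
\label{prop:descent}
Let $0<s\leq t$ or $t\leq s<0$. If $\Delta(s)\geq0$, then
$bs\leq-\frac12$ and $F(\mu)\geq F^*+\delta$.
\end{proposition}

\begin{proof}
If $0<s\leq t\leq u$, then $\Delta'<0$ on $[0,s)$ and $\Delta(s)<0$. So
$t\leq s<0$, which forces $r<1$. By~\eqref{eq:line}, $\Delta(s)\geq0$ now
means $r^2\geq1+bs>0$. Together with~\eqref{eq:steps}, this gives
\[
\frac{r^2-1}{2r^2}\leq bs\leq r^2-1<0 .
\]
Hence $r^2\leq\frac12$ and $bs\leq-\frac12$. The shorter step $-1/(4b)$
is therefore feasible. Since $b\leq\|c_m\|^2/\lambda$,
\[
F^*-F(\mu)\leq\Delta\Big(\frac{-1}{4b}\Big)
\leq-\frac{\nu}{12b}\leq-\delta.\qedhere
\]
\end{proof}

A sequence $\{m_k\}$ is \emph{disjunctive} if every finite word over
$\mathcal{S}$ occurs in it as a block of consecutive terms. The random
sequence of the algorithm is disjunctive with probability one. Indeed,
there are countably many words, and $N$ disjoint blocks of length $\ell$
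all differ from a given word of that length with probability
$(1-M^{-\ell})^N\to0$.

\begin{theorem}[Convergence]
\label{th:main}
For every $\mu^0\geq0$ and every sequence $\{m_k\}$:
\begin{enumerate}[(a)]\itemsep0pt
\item $F(\mu^{k+1})\leq F(\mu^k)$ whenever $F(\mu^k)<F^*+\delta$.
\end{enumerate}
For every disjunctive sequence, hence almost surely:
\begin{enumerate}[(a)]\itemsep0pt
\setcounter{enumi}{1}
\item $F(\mu^k)\to F^*$. In particular, $F(\mu^k)$ is eventually
nonincreasing.
\item If $\nabla^2F$ is positive definite at a minimizer $\mu^*$, then
$\mu^*$ is the only minimizer and $\mu^k\to\mu^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $t\neq0$, apply Proposition~\ref{prop:descent} with $s=t$.

(b) Fix $0<\epsilon\leq\delta$ and a box $X\ni\mu^0$ as in
Proposition~\ref{prop:repeat}. By (a), it suffices to find one iterate
with $F<F^*+\epsilon$. Suppose instead that all iterates lie in the
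compact set
\[
Y:=\{\mu\in X: F(\mu)\geq F^*+\epsilon\}.
\]
Each $E_m$ strictly lowers $F$ at the points it moves, and a point fixed
by all the $E_m$ is a minimizer. So the continuous map
$E_M\circ\dots\circ E_1$ strictly lowers $F$ on $Y$, and by compactness
it lowers it by at least some $2\eta>0$.

By Proposition~\ref{prop:repeat} and the uniform continuity of $F$ and
the $E_m$ on $X$, there is a $j$ such that $T_M^j\circ\dots\circ T_1^j$
lowers $F$ by at least $\eta$ on $Y$. For every $N$, the sequence
$\{m_k\}$ contains $N$ consecutive copies of the word $1^j2^j\cdots M^j$,
where exponents denote repetition. Along this stretch, $F$ drops by at
least $N\eta$. This is impossible, since $F$ is bounded on $X$.

(c) If $\mu'$ were another minimizer, $F$ would be constant on the
segment $[\mu^*,\mu']$. Its second derivative at $\mu^*$ along this
segment would vanish, contrary to the hypothesis. The iterates are
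bounded, and by (b) each of their cluster points is a minimizer, hence
equals $\mu^*$.
\end{proof}

\subsection{Arbitrary Orders of Updates}

The convergence proof is complete. As a complement, we describe two
situations in which the three original conclusions hold exactly as
printed, under the sole requirement that no coordinate is abandoned. The
device of waiting for the first index outside a given set is familiar
from projection methods \citep[see][]{bauschke}.

\begin{theorem}
\label{th:any}
Let every index occur infinitely often in $\{m_k\}$. Assume that either
\begin{enumerate}[(i)]\itemsep0pt
\item $F(\mu^0)<F^*+\delta$, or
\item $\mu^0\geq0$ is arbitrary and the step $t$ is replaced by
$\max\{t,-1/(3b)\}$.
\end{enumerate}
Then $F(\mu^{k+1})\leq F(\mu^k)$ for all $k$, and conclusions (b) and (c)
of Theorem~\ref{th:main} hold.
\end{theorem}

\begin{proof}
Write $T_m$ for the update in either case. It is continuous and fixes
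exactly the points that are optimal in coordinate $m$. By
Proposition~\ref{prop:descent}, it strictly lowers $F$ at every other
point of the compact set $\{F\leq F(\mu^0)\}$. So $F(\mu^k)$ decreases to
a limit $L$, and $F=L$ at every cluster point.

Choose a cluster point $\hat\mu$ for which
$J:=\{m:T_m(\hat\mu)=\hat\mu\}$ is largest, and let
$\mu^{k_i}\to\hat\mu$. Suppose that $J\neq\mathcal{S}$. Let $l_i\geq k_i$
be the first time at which $m_{l_i}\notin J$. Along a subsequence,
$m_{l_i}$ is a constant $p\notin J$ and $\mu^{l_i}$ tends to some $\mu'$.

The point $\mu'$ agrees with $\hat\mu$ outside $J$ and has the same value
$L$. Since $\hat\mu$ is jointly optimal in the coordinates of $J$, so is
$\mu'$. Hence $T_m$ fixes $\mu'$ for all $m\in J$. Moreover
$F(T_p(\mu'))=\lim F(\mu^{l_i+1})=L$, so $T_p$ fixes $\mu'$ too. This
contradicts the choice of $J$. Thus $J=\mathcal{S}$ and $L=F^*$. Part (c)
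follows as before.
\end{proof}

\section{Analysis}
\label{sec:analysis}

We now show that Theorem~\ref{th:main} becomes false if the threshold is
removed from (a), or if (b) and (c) are extended to all sequences in
which every index occurs infinitely often.

\subsection{A Step That Increases the Objective}

Take $n=M=1$, $c_1=\lambda=\nu=1$ and $y=3$, so that
$F(\mu)=9/(1+\mu)+\mu$. At $\mu=5$ we have $F'=3/4$ and $F''=1/12$. The
unconstrained Newton step is $-9$, so the next iterate is $0$. The
objective rises from $6.5$ to $9$.

\subsection{A Periodic Order Without Convergence}

Starting from $\mu^0=0$ does not remove the difficulty.

\begin{proposition}
There are an instance with $n=M=2$, whose Hessian is positive definite
everywhere, and a periodic sequence using both indices such that, from
$\mu^0=0$, the objective increases infinitely often and
$\limsup F(\mu^k)>F^*$.
\end{proposition}

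\begin{proof}
The Gram matrix
$K=\left(\begin{smallmatrix}9&6\\6&9\end{smallmatrix}\right)$ gives
$c_1=(3,2)^\top$ and $c_2=(2,3)^\top$. Take $y=(66,66)^\top$, $\lambda=1$
and $\nu=25$. With $C=[c_1\ c_2]$, we have
$C^\top R=(I+C^\top C\operatorname{diag}(\mu))^{-1}C^\top$. The values of
$r$ for the two coordinates are therefore
\[
r_1=\frac{66(1+\mu_2)}{D},\qquad r_2=\frac{66(1+\mu_1)}{D},
\]
where $D=1+13\mu_1+13\mu_2+25\mu_1\mu_2$. They never vanish and
$c_1,c_2$ are independent, so the Hessian~\eqref{eq:hess} is positive
definite.

At $P=(5,0)$ we have $r_1=1$, so $E_1$ sends the whole first axis to $P$.
By symmetry, $F\geq F(P)$ on both axes. At $Q=(5,55/23)$ we have $D=396$,
$r_2=1$ and $r_1=13/23$. Thus $Q=E_2(P)$, and $Q$ belongs to the
relatively open set
\[
U:=\{\mu\geq0:\ r_1^2<\tfrac13,\ F(\mu)<F(P)\}.
\]
On $U$, the update $T_1$ sets $\mu_1$ to zero, because
\[
(1-r_1^{-2})/(2b)<-1/b<-\mu_1 .
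\]

By Proposition~\ref{prop:repeat}, for some $j$ the map
$T_2^j\circ T_1^j$ sends every point of $X$ on the first axis into $U$.
The word $1^j2^j1$ therefore leads from the first axis, through $U$, to
the second axis, and its last step increases $F$. By symmetry, $2^j1^j2$
leads back to the first axis. Alternating these two words gives
$\limsup F(\mu^k)\geq F(P)>F(Q)\geq F^*$.
\end{proof}

Under uniform sampling, the run begins with $1^j2^j1$ with positive
probability. Descent at every step therefore fails even as an almost sure
statement.

\section{Conclusion}

Stochastic Coordinate Newton Descent is not a descent method, but it
converges almost surely. A random order sooner or later imitates as many
exact sweeps as are needed, and the sublevel sets near the optimal value
cannot be left. The argument gives no useful rate, since it waits for
very long words. Whether the uncapped method needs only polynomially many
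steps in expectation is a question we leave open.

\appendix
\section{Matrix Inversion Formula}

\begin{theorem}[\citealp{sherman}]
Let $A$ and $A+scc^\top$ be positive definite, and let
$b=c^\top A^{-1}c$. Then $1+bs=\det(A+scc^\top)/\det A>0$ and
\[
(A+scc^\top)^{-1}=A^{-1}-\frac{s}{1+bs}\,A^{-1}cc^\top A^{-1}.
\]
\end{theorem}

\end{document}
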